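# A Short Proof of the Linear SEM Representation of Partially Observed Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mogensen (2022) showed that the integrated covariance of a partially observed linear Hawkes process is the covariance of a stable, nonnegative linear structural equation model on the latent projection of the causal graph. We give a short proof of this theorem. Cutting directed walks at their observed nodes yields one identity, from which the representation, its stability, and its sparsity all follow. Cutting before each edge that is not a loop gives the normalized version. The proof needs no Schur complements, M-matrices, or Perron–Frobenius theory.

**Keywords:** linear Hawkes processes, latent projection, marginalization, equality constraints

## 1. Introduction

The integrated covariance of a fully observed linear Hawkes process has the same form as the covariance of a linear structural equation model (SEM). Mogensen (2022, Theorem 4 and Corollary 6) proved that this persists when some coordinate processes are hidden and when self-effects are normalized away. Consequently, Hawkes models inherit the equality constraints of linear SEMs. The proof starts from the marginalization formula of Hyttinen et al. (2012) and computes the noise covariance by block inversion. It establishes stability by M-matrix and Perron–Frobenius theory, and it finally expands the matrices into walks to locate their zeros. Normalization takes a second Perron–Frobenius argument, which is also the one cited in Mogensen (2023). We know of no other proof of the full statement.

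In this paper, we show that the expansion into walks is enough by itself. The Neumann series of the marginal system is a regrouping of part of the Neumann series of the full system. All terms are nonnegative, so the former converges because the latter does. This proves stability and the covariance formula in the same step.

The decomposition we use is classical. It underlies the construction of a Markov chain watched on a subset of its states (Kemeny et al., 1976; Aldous and Fill, 2002, Section 2.7.1), and it has counterparts in Perron complements (Meyer, 1989) and isospectral graph reductions (Bunimovich and Webb, 2012). In linear SEMs, summing over walks goes back to Wright (1934). Closest to our argument is Zhao (2024), who describes latent projection as a map on walks and applies it to marginalization of Gaussian linear systems. Those systems have coefficients of either sign, and their marginals need not be stable (Example 5). Our contribution is to use the decomposition to prove every part of the Hawkes theorem at once, stability included.

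Section 2 fixes the notation, and the proofs are in Section 3.

## 2. Hawkes Processes

We work under the assumptions of Mogensen (2022). Let $V=\{1,\ldots,n\}$, and let $N^\alpha$ count the events of coordinate process $\alpha\in V$.

**Definition 1 (Linear Hawkes process)** *A* linear Hawkes process *is a point process with conditional intensities*

$$\lambda_t^\beta=\mu_\beta+\sum_{\alpha\in V}\int_{-\infty}^t\phi_{\beta\alpha}(t-s)\,dN_s^\alpha,\qquad\beta\in V,$$

*where $\mu_\beta\ge0$ and each $\phi_{\beta\alpha}$ is nonnegative, continuous on $(0,\infty)$, and zero elsewhere.*

Put $\Phi_{\beta\alpha}=\int\phi_{\beta\alpha}(s)\,ds$. A square matrix $A$ is *Schur stable* if its spectral radius $\rho(A)$ is less than one. Throughout, $\Phi$ is Schur stable, the process has stationary increments, and the diagonal matrix $\Lambda$ of mean intensities, $\Lambda_{\alpha\alpha}=E(\lambda^\alpha_t)$, is positive definite. Inequalities between matrices are entrywise.

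The only fact about spectra that we use is the elementary one,

$$A^k\to0\quad\Longrightarrow\quad\rho(A)<1\quad\Longrightarrow\quad\sum_{k\ge0}A^k=(I-A)^{-1}.\tag{1}$$

The first implication follows by applying $A^k$ to an eigenvector, and the second is the Neumann series. We write $R=(I-\Phi)^{-1}=\sum_{m\ge0}\Phi^m$.

**Integrated Covariance** The *integrated covariance* $\Sigma$ is defined by $\Sigma_{\beta\alpha}\,dt=\int_{\tau\in\mathbb R}\operatorname{Cov}(dN_t^\beta,dN_{t+\tau}^\alpha)$, including the atom at lag zero. Under the above assumptions it satisfies

$$\Sigma=R\Lambda R^T\tag{2}$$

(Hawkes, 1971; Jovanović et al., 2015; Achab et al., 2017). This standard formula concerns the fully observed process. We take it as given, as does the original proof.

### 2.1. Graphical Representation

The *causal graph* $\mathcal D$ has node set $V$ and contains $\alpha\to\beta$ when $\phi_{\beta\alpha}\ne0$, equivalently when $\Phi_{\beta\alpha}>0$. An edge $\alpha\to\alpha$ is a *loop*. A *directed walk* $\gamma_0\to\gamma_1\to\cdots\to\gamma_m$ may repeat nodes, and its *weight* is $\Phi_{\gamma_m\gamma_{m-1}}\cdots\Phi_{\gamma_1\gamma_0}$. We allow the *trivial* walk, $m=0$, which has weight one.

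By the definition of matrix multiplication, $(\Phi^m)_{\beta\gamma}$ is the total weight of the directed walks from $\gamma$ to $\beta$ with $m$ edges. Hence $R_{\beta\gamma}$ is the total weight of all directed walks from $\gamma$ to $\beta$. Weights are nonnegative, so these sums can be regrouped freely.

## 3. Representation as a Linear SEM

Let $\mathcal G$ be a graph with directed and bidirected edges. The linear SEM on $\mathcal G$ consists of the covariance matrices

$$(I-B)^{-1}\Omega(I-B)^{-T},\tag{3}$$

where $B$ has zero diagonal, $I-B$ is invertible, $\Omega$ is symmetric and positive definite, and

$$B_{\beta\alpha}\ne0\ \Rightarrow\ \alpha\to\beta\text{ in }\mathcal G,\qquad\quad\Omega_{\alpha\beta}\ne0,\ \alpha\ne\beta\ \Rightarrow\ \alpha\leftrightarrow\beta\text{ in }\mathcal G.\tag{4}$$

We keep the names that Mogensen (2022) gives to the Hawkes parameter sets. The set $\mathbb M^s_+(\mathcal G)$ contains the nonnegative, Schur stable matrices that satisfy the first condition in (4), and $\mathbb M^s_{+,0}(\mathcal G)$ contains those among them with zero diagonal. The set $\mathbb M^{pd}_+(\mathcal G)$ contains the nonnegative, symmetric, positive definite matrices that satisfy the second condition.

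### 3.1. Marginalization

Split $V$ into a set $O$ of observed nodes and a set $U$ of unobserved nodes.

**Definition 2 (Latent projection, Verma and Pearl (1990); Mogensen (2022))** *The* latent projection *of $\mathcal D$ on $O$ has node set $O$. It contains $\alpha\to\beta$ if $\mathcal D$ has a nontrivial directed walk from $\alpha$ to $\beta$ whose interior nodes lie in $U$. It contains $\alpha\leftrightarrow\beta$ if $\mathcal D$ has a walk between $\alpha$ and $\beta$, with arrowheads at both ends, whose interior nodes lie in $U$ and are not colliders (nodes at which two arrowheads of the walk meet).*

A directed walk that is cut at its observed nodes falls into pieces of two kinds.

**Definition 3 (Entrances and passages)** *An* entrance *is a directed walk, possibly trivial, whose last node is in $O$ and whose earlier nodes are all in $U$. A* passage *is a nontrivial directed walk whose endpoints are in $O$ and whose interior nodes are all in $U$. For $\alpha,\beta\in O$ and $\gamma\in V$, let $W_{\beta\gamma}$ be the total weight of the entrances from $\gamma$ to $\beta$, and let $\Xi_{\beta\alpha}$ be the total weight of the passages from $\alpha$ to $\beta$.*

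The entries of $W$ and $\Xi$ are nonnegative, and they are finite because they are bounded by entries of $R$. An entrance that starts in $O$ is trivial, so $W_{OO}=I$.

**Theorem 4 (Mogensen, 2022, Theorem 4)** *Consider a linear Hawkes process as in Section 2, and let $\mathcal G$ be the latent projection of its causal graph on $O$. With $\Theta=W\Lambda W^T$,*

$$\Sigma_{OO}=(I-\Xi)^{-1}\Theta(I-\Xi)^{-T}\qquad\text{and}\qquad(\Xi,\Theta)\in\mathbb M^s_+(\mathcal G)\times\mathbb M^{pd}_+(\mathcal G).$$

**Proof** Cut a directed walk that ends in $O$ at each of its visits to $O$. If there are $k+1$ visits, the result is one entrance followed by $k$ passages. Conversely, each such sequence with matching endpoints comes from exactly one walk, its concatenation. Weights multiply under concatenation, so the walks from $\gamma\in V$ to $\beta\in O$ with $k+1$ visits to $O$ have total weight $(\Xi^kW)_{\beta\gamma}$. Summing over $k$ gives

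$$R_{OV}=\sum_{k\ge0}\Xi^kW.\tag{5}$$

As $W_{OO}=I$, the columns of (5) indexed by $O$ say that $\sum_k\Xi^k=R_{OO}$, which is finite. Thus $\Xi^k\to0$. By (1), $\Xi$ is Schur stable and $R_{OV}=(I-\Xi)^{-1}W$. Equation (2) now gives

$$\Sigma_{OO}=R_{OV}\Lambda(R_{OV})^T=(I-\Xi)^{-1}\Theta(I-\Xi)^{-T}.$$

The matrix $\Theta=\Lambda_{OO}+W_{OU}\Lambda_{UU}(W_{OU})^T$ is nonnegative and symmetric, and it is positive definite because $\Lambda_{OO}$ is.

If $\Xi_{\beta\alpha}\ne0$, there is a passage from $\alpha$ to $\beta$, so $\alpha\to\beta$ is in $\mathcal G$. If $\Theta_{\alpha\beta}\ne0$ and $\alpha\ne\beta$, then $W_{\alpha\gamma}W_{\beta\gamma}\neq0$ for some $\gamma\in U$. Entrances from $\gamma$ to $\alpha$ and to $\beta$ join to form a walk $\alpha\leftarrow\cdots\leftarrow\gamma\to\cdots\to\beta$ with interior in $U$ and no colliders, so $\alpha\leftrightarrow\beta$ is in $\mathcal G$. ∎

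**Stability under Marginalization** The proof needs no closed formulas for $\Xi$ and $\Theta$, but these are the same matrices as in the original theorem. Indeed, $\sum_j(\Phi_{UU})^j\le R_{UU}$, so by (1) this series equals $(I-\Phi_{UU})^{-1}$. Sorting entrances and passages by length then gives

$$W_{OU}=\Phi_{OU}(I-\Phi_{UU})^{-1},\qquad\Xi=\Phi_{OO}+\Phi_{OU}(I-\Phi_{UU})^{-1}\Phi_{UO}.$$

Our derivation of $\rho(\Xi)<1$ used only $\Phi\ge0$ and $\rho(\Phi)<1$. It therefore also proves Lemma 5 of Mogensen (2022), which is a form of the classical fact that Schur complements of nonsingular M-matrices are nonsingular M-matrices (see, e.g., Crabtree, 1966).

Stability can be lost when negative coefficients are allowed, as observed by Hyttinen et al. (2012). The following example shows that marginalization results for general linear SEMs cannot supply this part of the theorem.

**Example 5** *The signed matrix $\Phi=\frac23\begin{pmatrix}-1&1\\-1&1\end{pmatrix}$ satisfies $\Phi^2=0$, and all its principal submatrices are Schur stable. For $O=\{1\}$, the formula above gives $\Xi=-\frac23-\frac43=-2$.*

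### 3.2. Normalized Effects

To reach the form (3), we must remove the diagonal of $\Xi$. The rescaling below is that of Hyttinen et al. (2012), and Mogensen (2022, 2023) interprets a rescaled coefficient as an edge followed by any number of loops. Cutting walks into such pieces also proves stability.

**Corollary 6 (Mogensen, 2022, Corollary 6)** *In the setting of Theorem 4, $\Xi_{\beta\beta}<1$ for all $\beta\in O$. Let $S$ be diagonal with $S_{\beta\beta}=(1-\Xi_{\beta\beta})^{-1}$, let $\Gamma$ be $S\Xi$ with its diagonal set to zero, and let $\Omega=S\Theta S$. Then*

$$\Sigma_{OO}=(I-\Gamma)^{-1}\Omega(I-\Gamma)^{-T}\qquad\text{and}\qquad(\Gamma,\Omega)\in\mathbb M^s_{+,0}(\mathcal G)\times\mathbb M^{pd}_+(\mathcal G).$$

**Proof** We have $0\le(\Xi_{\beta\beta})^k\le(\Xi^k)_{\beta\beta}\to0$, so $\Xi_{\beta\beta}<1$. Weight the directed edges of $\mathcal G$ by $\Xi$. Then $S_{\beta\beta}$ is the total weight of the runs of zero or more loops at $\beta$. For $\alpha\ne\beta$, the entry $\Gamma_{\beta\alpha}$ is the total weight of the walks made of the edge $\alpha\to\beta$ followed by such a run.

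Cut a directed walk in $\mathcal G$ just before each edge that is not a loop. This writes it uniquely as a run of loops followed by $k\ge0$ pieces of the kind counted by $\Gamma$. Hence

$$\sum_{m\ge0}\Xi^m=\sum_{k\ge0}\Gamma^kS.\tag{6}$$

The left-hand side is finite and $S$ is invertible, so $\Gamma^k\to0$. By (1), $\Gamma$ is Schur stable and $(I-\Xi)^{-1}=(I-\Gamma)^{-1}S$. Substituting this into Theorem 4 gives the formula for $\Sigma_{OO}$. Since $S$ is diagonal with positive diagonal entries, $\Gamma$ and $\Omega$ inherit nonnegativity and (4) from $\Xi$ and $\Theta$, and $\Omega$ is positive definite. ∎

The stability argument applies to any nonnegative, Schur stable $\Xi$, so it also proves Proposition 7 of Mogensen (2022).

## 4. Equality Constraints

An equality constraint of the linear SEM on $\mathcal G$ is an equation $f(C)=0$ that holds for every matrix $C$ of the form (3). By Corollary 6, the observed integrated covariance of a Hawkes process with latent projection $\mathcal G$ is such a matrix, with $B=\Gamma$. Therefore $f(\Sigma_{OO})=0$. This is the transfer of constraints that Mogensen (2022) uses to distinguish graphs that imply the same local independences. No restriction on cycles, loops, or the choice of $O$ was needed.

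## 5. Conclusion

We proved the representation theorem and its normalized version with the original hypotheses and the original parameter matrices. Identity (5) replaces the marginalization formula for linear SEMs, the block inversion that computes $\Theta$, and the M-matrix and Perron–Frobenius proof that $\Xi$ is stable. Identity (6) replaces the Perron–Frobenius proof that $\Gamma$ is stable. No new tool takes the place of those removed: we use only Equation (2) and the Neumann series read as a sum over walks, and the original proof already uses both.
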